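\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\te}{\theta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Full likelihood inference]{On full likelihood inference for fractional differential equations in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion, likelihood, Malliavin calculus, particle methods}

\begin{abstract}
We consider $n$ discrete observations of an elliptic differential equation driven by a fractional Brownian motion with $H>1/2$. We show that their full likelihood, its gradient and its global maximum can be approximated at a cost polynomial in $n$ and in the inverse of the error, the error being averaged over the data. No ergodicity is needed. This improves a theorem of Chronopoulou and Tindel, which concerns a product of marginal densities on a fixed horizon.
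\end{abstract}

\maketitle

\section{Introduction}

The first part of this introduction describes the problem and states the result. The second part lists the questions which are left unsolved.

\subsection{Motivations and main result}

Consider the $\R^m$-valued equation
\begin{equation}\label{sde}
Y_t=y_0+\int_0^t\mu(Y_s;\te)\,ds+\sum_{l=1}^d\int_0^t\sigma^l(Y_s;\te)\,dB^l_s,
\end{equation}
where $\te\in\Theta\subset\R^q$ is unknown. The process is observed at equally spaced instants, which we take to be $1,\dots,n$ after rescaling (see Remark \ref{gaps} for unequal spacings). Write $p_n(\cdot;\te)$ for the density of $(Y_1,\dots,Y_n)$ on $\R^{mn}$. The log-likelihood is
\[
\ell_n(\te)=\ln p_n(Y_1,\dots,Y_n;\te).
\]
When $B$ is a Brownian motion, $p_n$ is a product of $n$ transition densities. Each of them can be simulated separately \cite{DG,Pe}, so that long samples cause no serious difficulty.

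In this article $B$ is a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(1/2,1)$. Its coordinates are independent centered Gaussian processes with $B_0=0$ and $\E[(B^l_t-B^l_s)^2]=|t-s|^{2H}$. The likelihood no longer factorizes, because the unobserved part of the noise in each interval is correlated with all the other intervals.

For this reason Chronopoulou and Tindel \cite{CT} replace $\ell_n$ by the pseudo log-likelihood $\sum_i\ln f(i,Y_i;\te)$, where $f(i,\cdot;\te)$ is the marginal density of $Y_i$. Their main theorem writes its gradient as a sum of ratios $V_i/W_i$ of expectations. These expectations are approximated by Monte Carlo simulation and an Euler scheme with $M$ steps, at rate $M^{-(2\ga-1)}$ for $\ga<H$. The horizon is fixed. As they point out, an error bound for the ratios also calls for a lower bound on $W_i$.

Marginal densities may lose the parameter. Take $m=d=2$, $y_0=0$, $\sigma=\mathrm{Id}$ and $\mu(x;\te)=\te(-x_2,x_1)/(1+|x|^2)$. The law of $Y_t$ is rotation invariant, and a reflection changes $\te$ into $-\te$. The pseudo-likelihood is thus even in $\te$, and cannot detect the sense of rotation.

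Later works have progressed in three directions.
\begin{itemize}
\item Hu, Liu and Nualart \cite{HLN} obtain the weak rate $M^{-1}$ for a modified Euler scheme, with smooth test functions and a fixed horizon.
\item Papavasiliou and Taylor \cite{PT} build an approximate likelihood by taking the noise linear between observations, which suits frequent sampling. The survey \cite{ABP} presents this method and that of \cite{CT} in its account of multiplicative noise.
\item Markov chain and particle algorithms for fractional models are developed in \cite{BDK,MJO}. To our knowledge, no polynomial bound in $n$ has been proved for their cost at a given accuracy. The usual bounds of this type for particle methods, such as \cite{CDG}, assume that the hidden state forgets its past uniformly.
\end{itemize}

Our aim is to compute the full likelihood with guarantees which are polynomial in $n$. We write $\nabla$ for the gradient in $\te$. The symbols $\E_\te,\bp_\te$ refer to data generated by \eqref{sde} together with independent simulations. An operation means an arithmetic operation, a Gaussian or uniform draw, or an evaluation of an elementary function, of a coefficient or of one of its derivatives.

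\begin{theorem}\label{main}
Let $H\in(1/2,1)$, and let the coefficients be smooth, bounded and elliptic as in Hypothesis \ref{hyp}. Fix $1/2<\ga<H$ and $\kappa>d(H-\frac12)^2$. The following statements hold for $n\ge1$ and $\te\in\Theta$, with constants $C$ independent of $n,\te,M,N,\ep$.

\smallskip\noindent
\emph{(i)} The density $p_n$ is smooth, and
\[
\nabla\ell_n(\te)=\E_\te\Big[\sum_{k=1}^nS_k\,\Big|\,Y_1,\dots,Y_n\Big].
\]
Here $S_k$ is a Skorohod integral attached to $[k-1,k]$, whose moments are bounded uniformly in $k$.

\smallskip\noindent
\emph{(ii)} The procedure of Section \ref{particles}, with $M\ge2$ steps between observations and $N$ particles, produces $\hat W>0$ and $\hat V\in\R^q$ from the data $y$ in $O(N(nM)^2)$ operations. If $N\ge(nM)^\kappa M^{(m+6)H}$, then
\begin{equation}\label{L1}
\int_{\R^{mn}}\E|\hat W-p_n|\,dy\le\frac{Cn}{M^{2\ga}},\qquad
\int_{\R^{mn}}\E|\hat V-\nabla p_n|\,dy\le\frac{Cn^2}{M^{2\ga}},
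\end{equation}
and the score satisfies
\begin{equation}\label{score}
\E_\te\Big[1\wedge\Big|\frac{\hat V}{\hat W}-\nabla\ell_n(\te)\Big|\Big]\le\frac{Cn^2}{M^{2\ga}}.
\end{equation}

\smallskip\noindent
\emph{(iii)} For $\ep\in(0,1)$, one can compute in at most $C(n/\ep)^C$ operations an estimator $\hat\te$ such that
\[
\sup_{\te_0\in\Theta}\bp_{\te_0}\Big(\ell_n(\hat\te)<\max_{\te\in\Theta}\ell_n(\te)-\ep\Big)\le\ep.
\]
\end{theorem}

Compared with \cite{CT}, the pseudo-likelihood is replaced by the likelihood, and the dependence on $n$ is polynomial. The ratio and the maximization are also controlled, and the order in $M$ increases by one. We assume neither dissipativity, nor identifiability, nor concavity of $\ell_n$.

The main point is Proposition \ref{key}. Once integrated over the data, the error of a particle system is controlled by the $\chi^2$ dependence between the past and the future of the discretized noise, whatever the equation. Despite the long memory, this dependence is at most of order $(nM)^{d(H-1/2)^2}$.

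Section \ref{prelim} gathers pathwise and Gaussian tools. The likelihood is represented in Section \ref{repr}, approximated in Section \ref{disc} and maximized in Section \ref{maxi}.

\subsection{Questions left open}

Our bounds are integrated over the data. They control the error at any $\te$ relative to the likelihood at the true parameter, which is what maximization requires. They give no relative accuracy for each individual data set, or at very unlikely parameters.

The degrees of our polynomials depend on the dimensions and are large. We do not claim that they are optimal, and we report no numerical experiments. The case $H<1/2$ and the asymptotic law of the maximum likelihood estimator are not treated.

\section{Preliminaries and notations}\label{prelim}

We take $B$ to be indexed by $\R$, and set $B^l(\vp)=\int\vp\,dB^l$. The $\ga$-H\"older seminorm is denoted by $\|\cdot\|_\ga$, where $\ga\in(1/2,H)$ is arbitrary. Constants $c,C>0$ may depend on $\ga$, on the model and on the orders of the moments and derivatives involved. They never depend on $n$, $M$, $N$, $\te$ or a starting point.

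\subsection{Differential equations and their discretization}

We work under the assumptions of \cite{CT}, except that all derivatives in $\te$ are required, rather than two.

\begin{hypothesis}\label{hyp}
The set $\Theta$ is a closed cube contained in an open set $O\subset\R^q$. The functions $\mu,\sigma$ are smooth on $\R^m\times O$ and bounded with all their derivatives. Moreover $\sigma\sigma^*\ge\ep_0\,\mathrm{Id}$ for some $\ep_0>0$.
\end{hypothesis}

Integrals are understood in the Young sense \cite{FV}. For $\lambda+\lambda'>1$ we have
\begin{equation}\label{young}
\Big|\int_s^t(f_r-f_s)\,dg_r\Big|\le C\|f\|_\lambda\|g\|_{\lambda'}|t-s|^{\lambda+\lambda'}.
\end{equation}
The same inequality holds for left-point sums on a grid with $M$ cells. For such sums one may also take $\lambda+\lambda'=1$, at the price of a factor $\ln M$.

\begin{notation}
Set $U_0=\mu$, $U_l=\sigma^l$, $U_{ab}=(\partial U_b)U_a$ and $U_{abc}=(\partial U_{bc})U_a$, where $\partial$ is the spatial derivative. For a $\ga$-H\"older path $w:[0,1]\to\R^d$, let $\Phi_{s,t}$ be the flow of \eqref{sde} driven by $w$, and $\Phi=\Phi_{0,1}$. Put $\Lambda=1+\|w\|_\ga^{1/\ga}$. The letter $K$ stands for any bound of the form $e^{C\Lambda}$.
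\end{notation}

Let $h=1/M$, $X_t=(t,w_t)$ and $\Delta_j=X_{(j+1)h}-X_{jh}$. We use the scheme of \cite{DNT}, with time treated as a coordinate of the driver:
\begin{gather*}
\Psi_j(x)=x+\sum_{a=0}^dU_a(x)\Delta^a_j+\frac12\sum_{a,b=0}^dU_{ab}(x)\Delta^a_j\Delta^b_j,\\
\bar\Phi=\Psi_{M-1}\circ\dots\circ\Psi_0.
\end{gather*}
Let $X_j^{ab},X_j^{abc}$ be the iterated integrals of $X$ on $[jh,(j+1)h]$. Set $I_j^{ab}=\frac12(X_j^{ab}-X_j^{ba})$ and $I_j^{abc}=X_j^{abc}$. The index $\alpha$ will run over words of length two or three, so that $|I^\alpha_j|\le Kh^{|\alpha|\ga}$.

For the flow, the next estimates and the differentiability they involve are classical \cite{FV,HN,NS}. See \cite{LLT} for related bounds on schemes.

\begin{lemma}\label{path}
\emph{(a)} We have $|\Phi_{s,t}(x)-x|+|\bar\Phi(x)-x|\le K$. Each Fr\'echet derivative of $\Phi_{s,t}$, $\Phi_{s,t}^{-1}$ and $\bar\Phi$ in $(x,\te,w)$ is bounded by $K$. The map $\Phi_{0,t}$ and its spatial derivatives are $\ga$-H\"older in $t$ with constant $K$. Furthermore,
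\begin{equation}\label{duhamel}
D_w\Phi_{s,t}(x)\,v=\int_s^t\partial\Phi_{r,t}(\Phi_{s,r}(x))\,\sigma(\Phi_{s,r}(x))\,dv_r.
\end{equation}

\noindent\emph{(b)} The one-step error is
\begin{equation}\label{local}
\Psi_j(x)-\Phi_{jh,(j+1)h}(x)=-\sum_\alpha U_\alpha(x)I^\alpha_j+O(Kh^{4\ga}).
\end{equation}

\noindent\emph{(c)} We have $\|D_w(\bar\Phi-\Phi)(x)\|\le Kh^{\ga-1/2}$.
\end{lemma}

\begin{proof}
(a) The scheme is an Euler recursion with smooth bounded coefficients, driven by the grid path $\mathbf X_{jh}=(X_{jh},\frac12\sum_{i<j}\Delta_i^{\otimes2})$. Suppose first that $\Lambda h\le c$, with $c$ small. Then $|\Delta_i|^2\le C(\Lambda h)^{2\ga}\le C\Lambda h$. Hence, on a grid interval $J$ of length at most $c/\Lambda$, the seminorm $[\,\cdot\,]=|J|^\ga\|\cdot\|_{\ga,J}$ of $\mathbf X$ is at most $Cc^\ga$. The same is true of its derivatives in $w$ along unit directions.

By \eqref{young}, the solution $y$ on $J$ satisfies $[y]\le Cc^\ga(1+[y])$, so that $[y]\le1$. Each derivative $v$ of $y$ solves the linearized recursion, with a forcing term $f$ built from derivatives of lower order. Thus $[v]\le Cc^\ga(|v_{\min J}|+[v])+[f]$. By induction on the order, every derivative of the solution map on $J$ is bounded by a constant, and so is its seminorm.

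We now compose $O(\Lambda)$ such maps, regarded as maps of $(x,\te,w)$ which leave $(\te,w)$ fixed. Suppose that the derivatives of $g$ of orders $1,\dots,r$ are bounded by $A\ge1$. By the chain rule, replacing $F$ by $g\circ F$ multiplies $\max_{i\le r}\|D^iF\|^{1/i}$ by at most $C_rA$. This gives the bound $K$.

If $\Lambda h>c$, we compose the $M\le\Lambda/c$ single steps instead. Their displacements and derivatives are bounded by $C(1+\Lambda h)^2\le e^{C'\Lambda h}$, which again gives $K$.

The first argument applies to the flow, with $X$ in place of $\mathbf X$, and also yields the H\"older bounds. The inverse flow is handled by time reversal. Formula \eqref{duhamel} is the variation of constants formula.

(b) Iterate the equation three times, bound the remainder by \eqref{young}, and use $\Delta_j^a\Delta_j^b=X_j^{ab}+X_j^{ba}$.

(c) Propagating the errors \eqref{local} by the exact flow gives $|\bar\Phi-\Phi|\le Kh^{2\ga-1}$. Apply this at $w$ and $w+\delta v$, with $\|v\|_\ga\le1$ and $\delta\le1$. Taylor's formula and (a) give $|D_w(\bar\Phi-\Phi)v|\le K(h^{2\ga-1}/\delta+\delta)$. Take $\delta=h^{\ga-1/2}$.
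\end{proof}

\subsection{Malliavin calculus on one interval}

We extract from $B$ a part which is independent from one interval to the next, by the usual device of subtracting a smaller covariance. This serves in the proofs only. Let $\mathcal E$ be the Sobolev space $H^1(0,1)$, with norm $\|u\|_{\mathcal E}^2=|u(0)|^2+\int_0^1|u'|^2$.

\begin{lemma}\label{split}
\emph{(a)} Let $\vp$ be a step function and let $u$ be a function whose pieces $u_k=u(k-1+\cdot)$ belong to $\mathcal E$, both with compact support. Then
\begin{equation}\label{dual}
\Big(\int\vp u\Big)^2\le C\,\E[B^1(\vp)^2]\sum_k\|u_k\|_{\mathcal E}^2.
\end{equation}

\noindent\emph{(b)} For some $c_0>0$ one can realize $B=Z+\beta$, where $Z$ is a centered Gaussian process with locally $\ga$-H\"older paths, $\beta_0=0$, and
\[
\dot\beta_{k-1+t}=c_0(\xi_k+\mathsf W^k_t),\qquad 0<t<1,\quad k\in\mathbb Z.
\]
Here the $\xi_k$ are standard Gaussian vectors, the $\mathsf W^k$ are Brownian motions, and these objects and $Z$ are all independent. The variables $\zeta_k=1+\|Z\|_{\ga,[k-1,k]}^{1/\ga}$ satisfy $\sup_k\E e^{C\zeta_k}<\infty$ for every $C$.
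\end{lemma}

\begin{proof}
We have $\E[B^1(\vp)^2]=c\int|\hat\vp(\xi)|^2|\xi|^{1-2H}d\xi$. By Plancherel's identity and the Cauchy--Schwarz inequality, it suffices to bound
\[
\int|\hat u(\xi)|^2|\xi|^{2H-1}d\xi=c\iint\frac{|u(t)-u(r)|^2}{|t-r|^{2H}}\,dt\,dr.
\]
On the square $[k-1,k]^2$ use $|u(t)-u(r)|^2\le\|u_k\|_{\mathcal E}^2|t-r|$. The rest of the integral is at most $4\sum_k\|u_k\|_\infty^2\int_0^1\int_{[0,1]^c}|t-r|^{-2H}dr\,dt$. All the integrals converge because $1<2H<2$. This proves (a).

The variance of $\int\vp\,d\beta^1$ is $c_0^2\sup(\int\vp u)^2$, the supremum being taken over $\sum_k\|u_k\|^2_{\mathcal E}\le1$. For small $c_0$, the covariance of $B$ minus that of $\beta$ is therefore nonnegative definite. We take it as the covariance of $Z$. Then $\E|Z_t-Z_s|^2\le d|t-s|^{2H}$, and the law of $\zeta_k$ does not depend on $k$. The theorems of Kolmogorov and Fernique conclude the proof, since $1/\ga<2$.
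\end{proof}

\begin{notation}
Let $\Phi_k,\bar\Phi_k$ be the maps $\Phi,\bar\Phi$ driven by the increments of $B$ on $[k-1,k]$. Thus $Y_k=\Phi_k(Y_{k-1})$. With further independent standard Gaussian vectors $\eta_k\in\R^m$, set
\[
\tilde Y_0=y_0,\qquad \tilde Y_k=\bar\Phi_k(\tilde Y_{k-1})+h^H\eta_k.
\]
The density of $\tilde Y=(\tilde Y_1,\dots,\tilde Y_n)$ is called $\tilde p_n$. We write $\E_k$ for integration in $(\xi_k,\mathsf W^k,\eta_k)$, everything else being frozen.
\end{notation}

On the interval $[k-1,k]$, Fernique's theorem gives $\E_kK\le e^{C\zeta_k}$. We shall use the following integration by parts formula under $\E_k$ \cite[Proposition 2.1.4]{Nu}. Let $F,G$ be smooth in the Malliavin sense, and suppose that the Malliavin matrix $\mathcal M$ of $F$ has an inverse with all moments. Then
\begin{equation}\label{ibp}
\E_k[\partial_i\psi(F)G]=\E_k\Big[\psi(F)\,\delta_k\Big(G\sum_j(\mathcal M^{-1})_{ij}DF^j\Big)\Big],
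\end{equation}
where $\delta_k$ is the Skorohod integral. The formula can be iterated. The moments of the resulting weights are bounded polynomially in the Sobolev norms of $DF,G$ and the moments of $\mathcal M^{-1}$.

\section{Probabilistic expression for the likelihood}\label{repr}

Given $Z$, the sequences $(Y_k)$ and $(\tilde Y_k)$ are Markov chains. We study their transitions first, and then average over $Z$.

\subsection{Conditional transition densities}

The perturbation $h^H\eta_k$ makes the scheme nondegenerate, as in Bally and Talay \cite{BT}.

\begin{proposition}\label{trans}
Let $F$ be either $\Phi_k(x)$ or $\bar\Phi_k(x)+h^H\eta_k$. Under $\E_k$ it has a density $f_k(x,y;\te)$, smooth in $(x,y,\te)$. For each partial derivative $\mathfrak d$ of any order in these variables, there is a weight $\mathcal W$ such that
\begin{equation}\label{weight}
\int\psi(y)\,\mathfrak d f_k(x,y;\te)\,dy=\E_k[\psi(F)\mathcal W],\qquad \E_k|\mathcal W|^p\le e^{C\zeta_k},
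\end{equation}
for all bounded measurable $\psi$ and all $p\ge1$. Both $\sup_y|\mathfrak d f_k|$ and $\int|\mathfrak d f_k|\,dy$ are at most $e^{C\zeta_k}$.
\end{proposition}

\begin{proof}
Let $T$ be a bounded multilinear form on H\"older paths. Its Hilbert--Schmidt norm on the Cameron--Martin space of $\beta|_{[0,1]}$ is the $L^2$ norm of $T$ evaluated at independent copies of $\beta$, and so is at most $C\|T\|$. By Lemma \ref{path}(a), all mixed Malliavin and $(x,\te)$ derivatives of $F$ are therefore bounded by $K$.

We claim that $\mathcal M\ge K^{-1}\mathrm{Id}$. Take first $F=\Phi_k(x)$, and shift the interval to $[0,1]$. By \eqref{duhamel}, the derivative of $F$ in the direction $u\in\mathcal E^d$ is $c_0\int_0^1g(r)u(r)\,dr$, where
\[
g(r)=\partial\Phi_{0,1}(x)[\partial\Phi_{0,r}(x)]^{-1}\sigma(\Phi_{0,r}(x)).
\]
We have $\|g\|_\ga\le K$ and $g(1)=\sigma(F)$. For a unit vector $v$, choose
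\[
u(r)=(r-1+\delta)_+\frac{g(1)^*v}{|g(1)^*v|},\qquad \delta=1\wedge\Big(\frac{\sqrt{\ep_0}}{2K}\Big)^{1/\ga}.
\]
Then $\|u\|_{\mathcal E}=\delta^{1/2}$ and $\int v^*gu\ge\sqrt{\ep_0}\,\delta^2/4$. Hence $v^*\mathcal Mv\ge c\delta^3$, as claimed.

For the scheme, Lemma \ref{path}(c) and the derivative in $\eta_k$ give, for some $C_1$,
\[
(v^*\mathcal Mv)^{1/2}\ge\max\big(e^{-C_1\Lambda}-e^{C_1\Lambda}h^{\ga-1/2},\,h^H\big).
\]
If $h^{\ga-1/2}\le\frac12e^{-2C_1\Lambda}$, the first term is at least $\frac12e^{-C_1\Lambda}$. Otherwise $h^H\ge e^{-C\Lambda}$. The claim follows.

For smooth $\psi$, bounded with its derivatives, the chain rule and \eqref{ibp} now express each $(x,\te)$ derivative of $\E_k[\partial^\nu\psi(F)]$ as $\E_k[\psi(F)\mathcal W]$, with $\mathcal W$ bounded as in \eqref{weight}. Take $\psi(y)=e^{i\xi\cdot y}$. Fourier inversion gives the smoothness of $f_k$ and the supremum bounds. Identity \eqref{weight} follows for smooth compactly supported $\psi$. It implies the $L^1$ bound, and so extends to bounded measurable $\psi$.
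\end{proof}

\subsection{Representation of the score}

Let $F=\Phi_k(x)$, and define $S_k$ componentwise in $\te$ by
\[
S_k=\delta_k\Big(\sum_{i,j}\nabla F^i(\mathcal M^{-1})_{ij}DF^j\Big)\Big|_{x=Y_{k-1}}.
\]
For Brownian diffusions, weights of this kind were used by Gobet \cite{Go}.

\begin{proposition}\label{lik}
Theorem \ref{main}(i) holds. Moreover, for every multi-index $\nu$ and $p\ge1$,
\begin{equation}\label{smooth}
\|\partial_\te^\nu p_n\|_{L^1}+\|\partial_\te^\nu\tilde p_n\|_{L^1}\le Cn^{|\nu|},\qquad \E_\te|\nabla\ell_n(\te)|^p\le Cn^p.
\end{equation}
\end{proposition}

\begin{proof}
Conditioning on $Z$, we get $p_n(y;\te)=\E\prod_kf_k(y_{k-1},y_k;\te)$, and likewise for $\tilde p_n$. The supremum bounds of Proposition \ref{trans} allow differentiation under the expectation.

Leibniz's rule writes $\partial_\te^\nu\prod_kf_k$ as a sum of $n^{|\nu|}$ products, each with at most $|\nu|$ differentiated factors. Integrate successively in $y_n,\dots,y_1$. An undifferentiated factor contributes $1$, and a differentiated one at most $e^{C\zeta_k}$. H\"older's inequality gives the first bound.

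For $|\nu|=1$, formulas \eqref{ibp} and \eqref{weight} give $\int\phi\,\nabla p_n\,dy=\E[\phi(Y_1,\dots,Y_n)\sum_kS_k]$ for bounded $\phi$. This is the announced representation. The bound \eqref{weight} is uniform in $x$, so $\sup_k\E|S_k|^p<\infty$. The second bound follows from Jensen's inequality.
\end{proof}

\section{Discretization of the likelihood}\label{disc}

There are two errors to estimate. The first comes from replacing $p_n$ by $\tilde p_n$, and the second from simulating $\tilde p_n$.

\subsection{Convergence of the scheme}

We need a weak error estimate in which the starting point and the test function may depend on all the remaining noise. As in \cite{HLN}, the gain over the strong rate comes from Gaussian integration by parts. Here it has to be confined to one interval.

\begin{proposition}\label{weak}
Let $\mathcal G$ be generated by the increments of $B$ on $(-\infty,0]$ and on $[1,\infty)$, and by variables independent of $B$. Let $x$ be a $\mathcal G$-measurable point and $\psi$ a $\mathcal G$-measurable function with $\|\psi\|_{C^3_b}\le1$. For the maps driven by $B$ on $[0,1]$ we have
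\[
|\E\psi(\bar\Phi(x))-\E\psi(\Phi(x))|\le Ch^{2\ga}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: sums of areas} (compare \cite{NTU}). We have $I_j^{aa}=0$, and for $a\ne b$,
\[
I_j^{ab}=\frac12\iint_{[jh,(j+1)h]^2}\operatorname{sgn}(t-s)\,dX^a_s\,dX^b_t.
\]
Set $R_s(r)=H(2H-1)|r-s|^{2H-2}$ and rescale to $h=1$. For $a,b\ge1$, the covariance of $I_0^{ab}$ and $I_j^{ab}$ is
\[
\frac14\int_{[0,1]^4}\operatorname{sgn}(t-s)\operatorname{sgn}(t'-s')R_s(j+s')R_t(j+t')\,ds\,dt\,ds'dt'.
\]
The product of signs integrates affine functions to zero, so Taylor's formula bounds this by $Cj^{4H-6}$. Similarly $I_0^{0b}=\int_0^1(t-\frac12)\,dB^b_t$ leads to covariances $O(j^{2H-4})$. Both sequences are summable. Scaling and hypercontractivity give $\|\sum_{i\le j<l}I_j^{ab}\|_{L^p}\le Ch^{2H}(l-i)^{1/2}$. Consequently
\[
\mathcal A=1+\max_{a,b}\max_{0\le i<l\le M}\frac{|\sum_{i\le j<l}I^{ab}_j|}{h^{2\ga-1/2}(lh-ih)^{1/2}}
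\]
satisfies $\E\mathcal A^p\le C(1+M^2h^{2p(H-\ga)})$. Taking $p$ large, all its moments are bounded uniformly in $M$.

\smallskip\noindent
\emph{Step 2: pathwise expansion.} Let $F_j=\Phi_{0,jh}$, and let $z_j$ be the image under $F_j^{-1}$ of the scheme after $j$ steps. Thus $z_0=x$ and $\bar\Phi(x)=\Phi(z_M)$. By \eqref{local} and Taylor's formula for $F_{j+1}^{-1}$,
\begin{gather*}
z_{j+1}-z_j=\sum_\alpha g_j^\alpha(z_j)I_j^\alpha+O(Kh^{4\ga}),\\
g^\alpha_j(z)=-[\partial F_{j+1}(z)]^{-1}U_\alpha(F_j(z)).
\end{gather*}
The functions $g_j^\alpha$ and their spatial derivatives are bounded and $\ga$-H\"older in $jh$, with constant $K$. Since $2\ga>1$, the sequence $z$ is Lipschitz in $jh$ with constant $K$.

Apply \eqref{young} with exponents $(\ga,\frac12)$ to the words of length two, and sum the other terms in absolute value. As $3\ga-1>2\ga-\frac12$, we obtain $\|z\|_{1/2}\le K\mathcal Ah^{2\ga-1/2}$. The sequence
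\[
g_j^\alpha(z_j)-g_j^\alpha(x)=\int_0^1\partial g^\alpha_j(x+u(z_j-x))\,du\;(z_j-x)
\]
obeys the same bound and vanishes at $j=0$. We use \eqref{young} again, now with exponents $(\frac12,\frac12)$. For words of length three we use $5\ga-\frac32>4\ga-1$. This gives
\[
z_M-x=\sum_{j,\alpha}g^\alpha_j(x)I^\alpha_j+O(K\mathcal A^2h^{4\ga-1}\ln M).
\]
Set $Q_j^\alpha=\partial(\psi\circ\Phi)(x)\,g^\alpha_j(x)$. Since $4\ga-1>2\ga$, Taylor's formula yields
\begin{equation}\label{expan}
\E\psi(\bar\Phi(x))-\E\psi(\Phi(x))=\sum_{j,\alpha}\E[Q_j^\alpha I^\alpha_j]+O(h^{2\ga}).
\end{equation}
Regard $Q=Q_j^\alpha$ as a function of the path on $[0,1]$, with $x$ and $\psi$ frozen. Differentiating \eqref{duhamel} in $x$ and iterating it, we see that the first two derivatives of $Q$ have kernels $D_r^aQ$ and $D^a_rD^b_{r'}Q$ bounded by $K$.

\smallskip\noindent
\emph{Step 3: integration by parts inside $[0,1]$.} Suppose $u$ is $C^1$ on an interval of length $L$ and vanishes elsewhere. By scaling, \eqref{dual} gives
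\[
\Big|\int\vp u\Big|\le CL^{1-H}(\|u\|_\infty+L\|u'\|_\infty)\|B^1(\vp)\|_{L^2}.
\]
Let $s\in(0,1)$ and $\bar s=\min(s,1-s)$. Cut $[0,1]^c$ dyadically according to the distance to $s$, and apply this inequality to $R_s$ and $\partial_sR_s$ on each piece. The bounds form convergent geometric series. Riesz's theorem then provides variables $\Xi^a_s$ in the first chaos of $B^a$ such that
\begin{gather*}
\E[\Xi_s^aB^a(\vp)]=\int_{[0,1]^c}\vp R_s,\\
\|\Xi^a_s\|_{L^2}\le C\bar s^{H-1},\qquad \|\Xi^a_t-\Xi^a_s\|_{L^2}\le C\int_s^t\bar r^{H-2}dr\quad(s<t).
\end{gather*}
For $\vp$ supported in $[0,1]$, the Gaussian variable $B^a(\vp)-\int\vp(s)\Xi_s^a\,ds$ is independent of $\mathcal G$. It has the same covariance as $B^a(\vp)$ with the increments inside $[0,1]$. Gaussian integration by parts thus gives
\begin{equation}\label{locibp}
\E[QB^a(\vp)]=\int\vp(s)\E[T_s^aQ]\,ds,\qquad T^a_sQ=\int_0^1D_r^aQ\,R_s(r)\,dr+\Xi_s^aQ.
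\end{equation}
We also set $T^0_sQ=Q$.

\smallskip\noindent
\emph{Step 4: words of length two.} Let $a\ne b$. The coordinates of $B$ being independent, we can apply \eqref{locibp} to each of them in turn. After approximating the sign by step functions, we get
\[
\E[QI_j^{ab}]=\frac12\iint_{[jh,(j+1)h]^2}\operatorname{sgn}(t-s)\,\E[T^a_sT^b_tQ]\,ds\,dt.
\]
The last expectation is a bilinear form of norm at most $C$ in $(\mathbf r_s,\mathbf r_t)$. Here $\mathbf r_s=(1,R_s,\Xi_s)$ belongs to the product of $\R$, $L^1(0,1)$ and the first chaos. Exchanging $s$ and $t$, we obtain
\[
|\E[QI_j^{ab}]|\le C\iint_{[jh,(j+1)h]^2}\|\mathbf r_s\|\,\|\mathbf r_t-\mathbf r_s\|\,ds\,dt.
\]
Since $\|\mathbf r_s\|\le C\bar s^{H-1}$, the two extreme cells contribute $O(h^{2H})$. We also have $\|R_t-R_s\|_{L^1}\le C|t-s|^{2H-1}$. A cell at distance $ih$ from $\{0,1\}$, with $i\ge1$, therefore contributes at most
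\[
Ch^2(ih)^{H-1}\big(h^{2H-1}+h(ih)^{H-2}\big)=Ch^{2H}\big(h(ih)^{H-1}+i^{2H-3}\big).
\]
The sum over $i\le M$ is $O(h^{2H})$.

\smallskip\noindent
\emph{Step 5: words of length three.} If $\alpha$ contains the letter $0$, then $|I_j^\alpha|\le Kh^{1+2\ga}$. These terms contribute $O(h^{2\ga})$ to \eqref{expan}.

Otherwise, Wick's formula writes $I^\alpha_j$ as a triple Wiener integral plus at most three simple ones. The kernels of the latter are supported in the cell, and bounded by $\iint_{[0,h]^2}R_s(r)\,dr\,ds=h^{2H}$. Each term is thus the Skorohod integral, against some $B^a$, of a process $v$ supported in the cell. This process depends only on the increments in the cell, and $\|v_s\|_{L^2}\le Ch^{2H}$.

The expectation of $Q$ times such an integral is $\int\E[v_sT^a_sQ]\,ds$. Indeed, for $v=G\vp$ with $G$ a polynomial in the increments, this is \eqref{locibp} applied to $GQ$. The general case follows by approximating the kernels. Each term is then at most $Ch^{2H}\int_{jh}^{(j+1)h}\bar s^{H-1}ds$, and the sum over $j$ is $O(h^{2H})$.
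\end{proof}

We pass to densities by a regularization argument, in the spirit of \cite{BCP}.

\begin{proposition}\label{bias}
For every $\ga\in(1/2,H)$ and $\te\in\Theta$,
\[
\|p_n-\tilde p_n\|_{L^1}\le Cnh^{2\ga},\qquad\|\nabla p_n-\nabla\tilde p_n\|_{L^1}\le Cn^2h^{2\ga}.
\]
\end{proposition}

\begin{proof}
Let $\phi$ be measurable on $\R^{mn}$, with $|\phi|\le1$. Replacing the steps one at a time, we have
\[
\int\phi\,(\tilde p_n-p_n)\,dy=\sum_{k=1}^n\E\big[\psi_k(\bar\Phi_k(\tilde Y_{k-1})+h^H\eta_k)-\psi_k(\Phi_k(\tilde Y_{k-1}))\big],
\]
where
\[
\psi_k(z)=\phi\big(\tilde Y_1,\dots,\tilde Y_{k-1},z,\Phi_{k+1}(z),\dots,\Phi_n\circ\dots\circ\Phi_{k+1}(z)\big).
\]
Both $\psi_k$ and $\tilde Y_{k-1}$ are functions of $\eta_1,\dots,\eta_{k-1}$ and of the increments of $B$ outside $[k-1,k]$. In particular they are frozen under $\E_k$.

Take a smooth compactly supported kernel of integral one, whose moments of orders $1,\dots,r-1$ vanish. Convolve $\psi_k$ with this kernel at scale $\delta\le1$. By Taylor's formula and the $L^1$ bounds of Proposition \ref{trans}, this changes the $k$-th term by at most $C\delta^r$. The new function has $C^3_b$ norm at most $C\delta^{-3}$. Removing the centered variable $h^H\eta_k$ then costs $C\delta^{-3}h^{2H}$, and Proposition \ref{weak} applies after a shift of time. For any $\ga'\in(\ga,H)$ we obtain
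\[
\|p_n-\tilde p_n\|_{L^1}\le Cn(\delta^r+\delta^{-3}h^{2\ga'}).
\]
With $\delta=h^{2/r}$ and $r$ large, this proves the first bound, uniformly on $O$.

Now apply to $p_n-\tilde p_n$ a finite difference formula in a coordinate of $\te$, with step $\delta/n$ and exact on polynomials of degree $r$. Use the first bound with exponent $\ga'$, and \eqref{smooth} for the remainder. We get
\[
\|\nabla p_n-\nabla\tilde p_n\|_{L^1}\le C\,\frac n\delta\,nh^{2\ga'}+C\Big(\frac\delta n\Big)^rn^{r+1}.
\]
Take $r$ large and $\delta=ch^{2/r}$, with $c$ small enough for the nodes to lie in $O$.
\end{proof}

\subsection{Efficiency of the particle simulation}\label{particles}

Let $\omega_k\in\R^{Md}$ collect the grid increments of $B$ in $[k-1,k]$, and let $\omega=(\omega_1,\dots,\omega_n)$. For data $y$, set
\[
G_k=(2\pi h^{2H})^{-m/2}\exp\Big(-\frac{|y_k-\bar\Phi_k(y_{k-1})|^2}{2h^{2H}}\Big),\qquad \Sigma=\sum_{k=1}^n\nabla\ln G_k.
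\]
The weight $G_k$ depends on the noise through $\omega_k$ only, and $\int G_k\,dy_k=1$. The product $\prod_kG_k$ is the conditional density of $\tilde Y$ given $\omega$. Define $\Gamma_k(\phi)=\E[\phi(\omega_{\le k})\prod_{j<k}G_j]$. Then
\[
\tilde p_n=\Gamma_n(G_n),\qquad\nabla\tilde p_n=\Gamma_n(G_n\Sigma),
\]
the differentiation being justified by Lemma \ref{path}(a).

We estimate these quantities by the bootstrap particle filter \cite{GSS}, run on paths of the noise. Kernel weights are used in this way in \cite{JSMM}, and gradient estimates of this form are discussed in \cite{PDS}. The algorithm is as follows.
\begin{enumerate}
\item Draw $N$ independent copies of $\omega_1$. They form generation $1$.
\item For $k=2,\dots,n$, do the following $N$ times independently. Select a path of generation $k-1$ with probability proportional to its weight $G_{k-1}$. Extend it by a draw from the Gaussian law of $\omega_k$ given $\omega_{<k}$.
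\item Let $\pi_k^N$ be the empirical measure of generation $k$, and $\Gamma^N_k=\pi^N_k\prod_{j<k}\pi_j^N(G_j)$. Return
\[
\hat W=\Gamma^N_n(G_n),\qquad\hat V=\Gamma_n^N(G_n\Sigma).
\]
\end{enumerate}
The Durbin--Levinson recursion gives all the Gaussian regression coefficients in $O((nM)^2)$ operations. Each new increment then costs $O(nM)$. The gradient $\nabla\bar\Phi_k$ is obtained by differentiating the recursion which defines $\bar\Phi_k$. The total cost is $O(N(nM)^2)$.

The only property of the noise needed in this subsection is the following one. For $k<n$, let $\varrho_k$ be the density of the law of $(\omega_{\le k},\omega_{>k})$ with respect to the product of its two marginals. Let $\chi_k$ be the integral of $\varrho_k^2$ under this product. Set $\varrho_n=\chi_n=1$ and $\chi=\max_k\chi_k$.

\begin{lemma}\label{chi}
We have $\chi\le C(nM)^{\kappa_0}$, where $\kappa_0=d(H-\frac12)^2$.
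\end{lemma}

\begin{proof}
After a linear change of variables in each half, $(\omega_{\le k},\omega_{>k})$ consists of independent standard Gaussian pairs with correlations $c_i$, and of further independent coordinates. Mehler's formula gives $\chi_k=\prod_i(1-c_i^2)^{-1}$. Let $\mathsf D_L$ be the determinant of the covariance of $L$ consecutive unit increments of $B^1$. By self-similarity and the Schur complement formula,
\[
\chi_k=\Big(\frac{\mathsf D_{kM}\,\mathsf D_{(n-k)M}}{\mathsf D_{nM}}\Big)^d.
\]

We use Widom's theorem (\cite{Wi}, see also \cite{DIK}). It states that the Toeplitz determinant of size $L$ with symbol $|1-e^{i\xi}|^{2\lambda}f_0(\xi)$, where $\lambda>-1/2$ and $f_0$ is positive, periodic and $C^2$, is equivalent to $A_1A_2^LL^{\lambda^2}$ for some $A_1,A_2>0$.

The spectral density of the increments of $B^1$ has this form, with $\lambda=\frac12-H$ and
\[
f_0(\xi)=c\,|2\sin(\xi/2)|^{2H+1}\sum_{j\in\mathbb Z}|\xi+2\pi j|^{-2H-1}.
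\]
Near $0$, this is a smooth positive function plus $|\xi|^{2H+1}$ times a smooth function. Hence $f_0$ is positive and $C^2$. It follows that $\mathsf D_L/(A_2^LL^{\lambda^2})$ is bounded above and below for $L\ge1$. The powers of $A_2$ cancel in $\chi_k$, and the lemma follows.
\end{proof}

The martingale decomposition in the next proof is Del Moral's \cite{DM}, and the role of $\chi^2$ divergences in importance sampling is well known \cite{APSS}. The step which removes the need for mixing is the integration over $y$.

\begin{proposition}\label{key}
For a measurable function $\phi(y,\omega)$, put $e(\phi)=\E|\Gamma^N_n(G_n\phi)-\Gamma_n(G_n\phi)|$. Then
\begin{equation}\label{trivial}
\int e(\phi)\,dy\le2\,\E|\phi(\tilde Y,\omega)|.
\end{equation}
If $|\phi|\le1$ and $\mathcal D=\{y:\max_k|y_k-y_{k-1}|\le\rho\}$, then
\begin{equation}\label{keyeq}
\int_{\mathcal D}e(\phi)\,dy\le Cn\,(\rho M^H)^{m/2}\Big(\frac\chi N\Big)^{1/2}.
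\end{equation}
\end{proposition}

\begin{proof}
Fix $y$, and let $\mathcal F_k$ be generated by the first $k$ generations. By construction, for $k\ge2$,
\[
\E[\Gamma^N_k(g)\mid\mathcal F_{k-1}]=\Gamma_{k-1}^N\big(G_{k-1}\E[g\mid\omega_{<k}]\big).
\]
By induction $\E\Gamma_k^N(g)=\Gamma_k(g)$. Thus $e(\phi)\le2\Gamma_n(G_n|\phi|)$, and \eqref{trivial} follows by integration.

Now let $|\phi|\le1$, and set $\phi_k=\E[\phi\prod_{j\ge k}G_j\mid\omega_{\le k}]$. The sequence $\Gamma_k^N(\phi_k)$ is a martingale which ends at $\Gamma_n^N(G_n\phi)$. We start it at $k=0$ from its mean $\Gamma_n(G_n\phi)$. Given $\mathcal F_{k-1}$, the mass $\Gamma_k^N(1)$ is known, and the $N$ paths of generation $k$ are independent with the same law. The conditional first absolute moment of the $k$-th increment is therefore at most
\[
N^{-1/2}\,\Gamma_k^N(1)^{1/2}\,\E[\Gamma_k^N(\phi_k^2)\mid\mathcal F_{k-1}]^{1/2}.
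\]
The Cauchy--Schwarz inequality and unbiasedness give
\begin{equation}\label{mart}
e(\phi)\le N^{-1/2}\sum_{k=1}^n\big(\Gamma_k(1)\,\Gamma_k(\phi_k^2)\big)^{1/2}.
\end{equation}

Fix $k$. Write $\E'$ and $\E''$ for integration against the marginal laws of $\omega_{\le k}$ and $\omega_{>k}$. Put $P=\prod_{j>k}G_j$, which does not depend on $\omega_{\le k}$. We have $|\phi_k|\le G_k\E''[\varrho_kP]$, whence
\[
\phi_k^2\le G_k^2\,\E''[P]\,\E''[\varrho_k^2P].
\]
Since $G_k\le CM^{mH}$, we deduce that
\begin{gather*}
\Gamma_k(1)\,\Gamma_k(\phi_k^2)\le CM^{mH}A(y)A'(y),\\
A=\Gamma_k(1)\,\E''[P],\qquad A'=\E'\E''\Big[\varrho_k^2\prod_{j=1}^nG_j\Big].
\end{gather*}
For each $\omega$, the product $\prod_jG_j$ is a probability density in $y$, while $\varrho_k$ does not depend on $y$. Hence $\int A'\,dy=\chi_k$.

Next, $\E''[P]$ is a probability density in $(y_{k+1},\dots,y_n)$, and $\Gamma_k(1)$ is a probability density in $(y_1,\dots,y_{k-1})$. On $\mathcal D$ the remaining variable $y_k$ lies in a ball of radius $\rho$ around $y_{k-1}$. Hence $\int_{\mathcal D}A\,dy\le C\rho^m$.

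Therefore $\int_{\mathcal D}(AA')^{1/2}dy\le C(\rho^m\chi)^{1/2}$. Inserting this in \eqref{mart} proves \eqref{keyeq}.
\end{proof}

\subsection{Approximation of the score function}

We can now combine the two errors.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $\rho=(nM)^{(\kappa-\kappa_0)/(m+2)}$. By Lemma \ref{path}(a), the increments of $\tilde Y$ have uniformly bounded moments. Thus $\bp(\tilde Y\notin\mathcal D)\le Cn\rho^{-p}$ for every $p$. At $y=\tilde Y$ we have
\[
\Sigma=M^H\sum_k\langle\eta_k,\nabla\bar\Phi_k(\tilde Y_{k-1})\rangle,
\]
whose $L^p$ norm is at most $CnM^H$.

Split each coordinate of $\Sigma$ according to the event $\{y\in\mathcal D,\ |\Sigma|\le\rho nM^H\}$. Apply \eqref{keyeq} on this event and \eqref{trivial} on its complement. With Lemma \ref{chi}, we get
\[
\int\E|\hat V-\nabla\tilde p_n|\,dy\le Cn^2(\rho M^H)^{1+m/2}\,\frac{(nM)^{\kappa_0/2}}{N^{1/2}}+CnM^H(n\rho^{-p})^{1/2}.
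\]
The condition on $N$ bounds the first term by $Cn^2M^{-2H}$. The second term satisfies the same bound for $p$ large. In the same way, with $\phi=1$, we find $\int\E|\hat W-\tilde p_n|\,dy\le CnM^{-2H}$. Proposition \ref{bias} now gives \eqref{L1}, for every $\ga<H$.

Let $\ga'\in(\ga,H)$ and $L=nM^{2(\ga'-\ga)}$. On the event $\{\hat W\ge p_n/2,\ |\nabla\ell_n|\le L\}$ we have
\[
\Big|\frac{\hat V}{\hat W}-\nabla\ell_n\Big|\le\frac2{p_n}\big(|\hat V-\nabla p_n|+L|\hat W-p_n|\big).
\]
The data have density $p_n$ under $\bp_\te$. By \eqref{L1} with exponent $\ga'$, the right side has expectation at most $Cn^2M^{-2\ga}$. Markov's inequality gives $\bp_\te(\hat W<p_n/2)\le CnM^{-2\ga}$. Finally $\bp_\te(|\nabla\ell_n|>L)\le CM^{-2}$, by \eqref{smooth} with $p$ large. This proves \eqref{score}.
\end{proof}

\section{Maximization of the likelihood}\label{maxi}

Let $\Theta_J$ be a regular grid of $\Theta$ with $J^q$ points. Run the algorithm at each of these points, and let $\hat\te$ maximize $\hat W$ over $\Theta_J$.

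\begin{proposition}\label{mle}
Under the conditions of Theorem \ref{main}(ii), for every $\te_0\in\Theta$,
\[
\E_{\te_0}\Big[1-\exp\big(\ell_n(\hat\te)-\max_\Theta\ell_n\big)\Big]\le C\Big(\frac{n^{q+1}}J+\frac{nJ^q}{M^{2\ga}}\Big).
\]
\end{proposition}

\begin{proof}
A smooth function $g$ on the cube satisfies $\max_\Theta|g|\le C\sum_{\nu\in\{0,1\}^q}\int_\Theta|\partial^\nu g|$. Hence \eqref{smooth} gives $\int\max_\Theta|\nabla p_n|\,dy\le Cn^{q+1}$.

Put $p_n^*(y)=\max_\Theta p_n(y;\cdot)$. By the definition of $\hat\te$,
\[
0\le p_n^*(y)-p_n(y;\hat\te)\le\frac CJ\max_\Theta|\nabla p_n(y;\cdot)|+2\sum_{\te\in\Theta_J}|\hat W(y;\te)-p_n(y;\te)|.
\]
Since $p_n(y;\te_0)\le p_n^*(y)$, the expectation in the statement is at most $\int\E[p_n^*(y)-p_n(y;\hat\te)]\,dy$. We conclude by \eqref{L1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Choose $J=\lceil C'n^{q+1}\ep^{-2}\rceil$ and $M=\lceil C'nJ^q\ep^{-2}\rceil$, with $C'$ large, and take the smallest admissible $N$. As $2\ga>1$, the bound of Proposition \ref{mle} is at most $\ep^2/2$. Since $1-e^{-\ep}\ge\ep/2$, Markov's inequality gives the required probability. The cost is $O(J^qN(nM)^2)$, which is polynomial in $n/\ep$.
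\end{proof}

\begin{remark}\label{gaps}
Theorem \ref{main} also holds for observation times $t_k$ whose gaps lie in a fixed compact subset of $(0,\infty)$, provided that $\kappa>7\kappa_0$. One divides each gap into $M$ equal cells. Only Lemma \ref{chi} uses the equality of the gaps, and it is replaced as follows.

Let $L=nM$. The proof of \eqref{dual}, applied on the cells with $u=\vp$, shows that the covariance matrix of $\omega$ is at least $cM^{-2H}\mathrm{Id}$. Move each grid point to the nearest point of $t_k+\delta\mathbb Z$, where $\delta=c'L^{-6}$ with $c'$ small. The relative change in this matrix is at most $CL^{1+2H}\delta^H\le1/(2L)$. The three determinants which give $\chi_k$ therefore change by bounded factors. By Jensen's inequality, $\chi_k$ can only increase when each half is enlarged to all its lattice increments. There are $O(L^7)$ of these, so that $\chi\le CL^{7\kappa_0}$.
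\end{remark}

\begin{thebibliography}{99}

\bibitem{APSS} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart: Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32 (2017).

\bibitem{ABP} P. R. Alonso-Martin, H. Boedihardjo, A. Papavasiliou: Statistical inference for fractional diffusions. arXiv:2604.03722.

\bibitem{BCP} V. Bally, L. Caramellino, G. Poly: Regularization lemmas and convergence in total variation. \emph{Electron. J. Probab.} 25 (2020).

\bibitem{BT} V. Bally, D. Talay: The law of the Euler scheme for stochastic differential equations II. \emph{Monte Carlo Methods Appl.} 2 (1996).

\bibitem{BDK} A. Beskos, J. Dureau, K. Kalogeropoulos: Bayesian inference for partially observed stochastic differential equations driven by fractional Brownian motion. \emph{Biometrika} 102 (2015).

\bibitem{CDG} F. C\'erou, P. Del Moral, A. Guyader: A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011).

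\bibitem{CT} A. Chronopoulou, S. Tindel: On inference for fractional differential equations. arXiv:1104.3966.

\bibitem{DIK} P. Deift, A. Its, I. Krasovsky: On the asymptotics of a Toeplitz determinant with singularities. \emph{MSRI Publications} 65 (2014).

\bibitem{DM} P. Del Moral: \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DNT} A. Deya, A. Neuenkirch, S. Tindel: A Milstein-type scheme without L\'evy area terms for SDEs driven by fractional Brownian motion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012).

\bibitem{DG} G. Durham, A. R. Gallant: Numerical techniques for maximum likelihood estimation of continuous-time diffusion processes. \emph{J. Bus. Econom. Statist.} 20 (2002).

\bibitem{FV} P. Friz, N. Victoir: \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{Go} E. Gobet: Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7 (2001).

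\bibitem{GSS} N. Gordon, D. Salmond, A. Smith: Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proc. F} 140 (1993).

\bibitem{HLN} Y. Hu, Y. Liu, D. Nualart: Modified Euler approximation scheme for stochastic differential equations driven by fractional Brownian motions. arXiv:1306.1458.

\bibitem{HN} Y. Hu, D. Nualart: Differential equations driven by H\"older continuous functions of order greater than $1/2$. \emph{Abel Symp.} 2 (2007).

\bibitem{JSMM} A. Jasra, S. Singh, J. Martin, E. McCoy: Filtering via approximate Bayesian computation. \emph{Stat. Comput.} 22 (2012).

\bibitem{LLT} J. A. Le\'on, Y. Liu, S. Tindel: Euler scheme for SDEs driven by fractional Brownian motions: Malliavin differentiability and uniform upper-bound estimates. arXiv:2305.10365.

\bibitem{MJO} M. Maama, A. Jasra, H. Ombao: Bayesian parameter inference for partially observed SDEs driven by fractional Brownian motion. arXiv:2211.00296.

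\bibitem{NTU} A. Neuenkirch, S. Tindel, J. Unterberger: Discretizing the fractional L\'evy area. \emph{Stochastic Process. Appl.} 120 (2010).

\bibitem{Nu} D. Nualart: \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer, 2006.

\bibitem{NS} D. Nualart, B. Saussereau: Malliavin calculus for stochastic differential equations driven by a fractional Brownian motion. \emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{PT} A. Papavasiliou, K. Taylor: Approximate likelihood construction for rough differential equations. Preprint, 2016.

\bibitem{Pe} A. R. Pedersen: A new approach to maximum likelihood estimation for stochastic differential equations based on discrete observations. \emph{Scand. J. Statist.} 22 (1995).

\bibitem{PDS} G. Poyiadjis, A. Doucet, S. Singh: Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. \emph{Biometrika} 98 (2011).

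\bibitem{Wi} H. Widom: Toeplitz determinants with singular generating functions. \emph{Amer. J. Math.} 95 (1973).

\end{thebibliography}

\end{document}
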